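# Sharp detection boundary for combining dependent $p$-values with robustness under pairwise normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The null theory of the Cauchy, harmonic mean and other heavy-tailed combination tests is commonly developed for z-scores that are only pairwise normal. Against $n^\beta$ signals of size $\sqrt{2\tau\log n}$, these tests are known to have full power when $\sqrt\tau+\sqrt\beta>1$. For $\beta>1/4$, this falls short of what is possible under independence. We prove that no test can close the gap if it must keep a fixed level under every pairwise normal null as $n\to\infty$. Whenever $\sqrt\tau+\sqrt\beta<1$, we construct a null vector with exactly bivariate normal pairs, and correlations bounded away from one, whose order statistics are indistinguishable in total variation from those of the independent alternative. The minimum $p$-value test and a corrected harmonic mean test therefore attain the optimal robust boundary for every $0<\beta<1$. We also show that the restriction to pairs is essential. For $\beta<1/2$, the boundary under independence becomes attainable at asymptotic level $\alpha$ once every $m$ null z-scores are jointly normal, where $m$ depends only on $\alpha$.

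## 1. Introduction

A global test based on many $p$-values should notice a few weak signals, and it should not mistake dependence for a signal. These two goals have led to different groups of methods.

The first group assumes that the dependence is absent or known. Suppose that $n^\beta$ out of $n$ independent z-scores have mean $\sqrt{2\tau\log n}$, where $0<\beta<1/2$. Ingster (1997) and Donoho and Jin (2004) found the detection boundary

$$
\tau^*(\beta)=\begin{cases}(1-\sqrt\beta)^2,&0<\beta\le 1/4,\\ 1/2-\beta,&1/4<\beta<1/2.\end{cases}
$$

Higher criticism attains it. The minimum $p$-value test ($minP$) has boundary $(1-\sqrt\beta)^2$ throughout. Hall and Jin (2010) and Kotekal and Gao (2021) studied the limits of detection under specified Gaussian correlation structures.

The second group is designed for unknown dependence. It includes the Cauchy test (Liu and Xie, 2020) and the harmonic mean test, $HM$ (Wilson, 2019). Fang, Chang, Park and Tseng (2021) placed both in the family of regularly varying methods. Like Liu and Xie, they obtained null tail approximations assuming only that each *pair* of z-scores is bivariate normal. Under banded correlation and mild tail conditions, their Theorem 3 gives full power to every method with tail index at most one when $\sqrt\tau+\sqrt\beta>1$. They concluded optimality for $\beta<1/4$.

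Later work has mostly concerned size. Gui, Jiang and Wang (2025) and Yang and Xue (2026) extended the tail approximations, and Ota (2026) studied fixed levels under equicorrelation. Jin, Ke and Wang (2026) bounded type I errors under arbitrary jointly Gaussian correlation. For completely arbitrary dependence, Vovk and Wang (2020) had already given a valid correction of $HM$.

In this paper, we ask whether the power guarantee of Fang et al. can be improved for $\beta>1/4$ by a test that keeps its level under their pairwise normality condition. We prove that it cannot, whatever the form of the test. The boundary $\sqrt\tau+\sqrt\beta=1$ is therefore the limit of the robust testing problem itself. To our knowledge, the best previous lower bound for this problem is $\tau^*$, inherited from independence. Li and Fithian (2020) also proved an optimality property of $minP$ beyond $\beta=1/4$, but for independent noise and random effect sizes with Gaussian or heavier tails.

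Section 2 sets up the problem and records the known upper bound. Section 3.1 gives the matching lower bound, and Section 3.2 shows that normality of a higher, fixed order removes the loss. Section 4 discusses the results. The Appendix contains the proofs of the theorems.

## 2. Connection between robustness and detection boundary

### 2.1 Null hypotheses and sparse alternatives

Let $\mathbf X=(X_1,\dots,X_n)$ be the z-scores and let $p_i=2\bar\Phi(|X_i|)$. Here $\phi$ is the standard normal density and $\bar\Phi$ is its survival function. Write $L=\sqrt{2\log n}$, and let $d_{TV}$ denote total variation distance. Limits are taken as $n\to\infty$ unless stated otherwise.

**Condition (N$_m$).** Any $m$ coordinates of $\mathbf X$ are jointly normal, with means zero and variances one.

Let $\mathcal N_m$ be the class of laws satisfying (N$_m$). Then $\mathcal N_2$ is the null hypothesis under condition (A1) of Fang et al. A test is any measurable function $\psi:\mathbb R^n\to[0,1]$, and it is not told the correlation matrix. Its worst-case size is

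$$
\operatorname{size}_m(\psi)=\sup_{Q\in\mathcal N_m}E_Q\psi .
$$

For the alternative, fix $\beta,\tau\in(0,1)$ and put $s=\lfloor n^\beta\rfloor$ and $\mu_0=\sqrt\tau L$.

**Condition (S).** $\mathbf X\sim N(\boldsymbol\mu,\Sigma)$, where $|\mu_i|=\mu_0$ on a set $S$ of size $s$ and $\mu_i=0$ elsewhere. The correlation matrix satisfies $\rho_{ij}=0$ for $|i-j|>d_0$, with $d_0$ fixed.

We write $P_S$ for the special case in which $\Sigma=I$ and all the signals are positive.

### 2.2 Power of minP and harmonic mean

The $minP$ test rejects when $\min_i p_i\le\alpha/n$. The corrected $HM$ test rejects when $\sum_i1/p_i\ge e\,n\log n/\alpha$. For $n\ge3$, both have level $\alpha$ under any dependence, by the union bound and by Vovk and Wang (2020) respectively. The next fact is standard.

**Proposition 1.** *Fix $\alpha\in(0,1)$. If $\sqrt\tau+\sqrt\beta>1$, the power of both tests tends to one, uniformly under (S).*

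*Proof.* Choose $y>1$ with $(y-\sqrt\tau)^2<\beta$. At least $s/(d_0+1)$ signal coordinates are mutually independent. Each exceeds $yL$ in absolute value with probability $n^{-(y-\sqrt\tau)^2+o(1)}$. Hence, with probability tending to one, $\max_i|X_i|>yL$ and $\min_ip_i\le 2n^{-y^2}$. Both tests then reject for large $n$. ∎

## 3. Asymptotic limits of robust methods for $p$-value combination

### 3.1 Lower bound under pairwise normality

The main theorem shows that, below the boundary of Proposition 1, a pairwise normal null can imitate the alternative.

**Theorem 1.** *Fix $\beta,\tau\in(0,1)$ with $\sqrt\tau+\sqrt\beta<1$. There are a constant $r=r(\beta,\tau)<1$ and laws $Q_n\in\mathcal N_2$ with the following properties.*

1. *The correlation matrix of $Q_n$ is block diagonal. Its off-diagonal entries lie in $[0,r]$, and its eigenvalues are at least $1-r$.*
2. *The total variation distance between the laws of the order statistics $(X_{(1)},\dots,X_{(n)})$ under $Q_n$ and under $P_S$ tends to zero.*

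The pairs under $Q_n$ are exactly bivariate normal, and no perfect correlation is used. Each $Q_n$ therefore satisfies the dependence assumptions of Theorem 1 of Fang et al.

**Corollary 1.** *Under the assumptions of Theorem 1, every test $\psi$ satisfies*

$$
\binom ns^{-1}\sum_{|S|=s}E_{P_S}\psi\le\operatorname{size}_2(\psi)+o(1),
$$

*where the $o(1)$ term does not depend on $\psi$.*

For a test that treats the coordinates symmetrically, the left side is its power against each $P_S$.

**Corollary 2.** *Fix $\alpha,\beta,\tau\in(0,1)$. Then*

$$
\lim_{n\to\infty}\ \sup_{\operatorname{size}_2(\psi)\le\alpha}\ \inf_{P\text{ satisfying (S)}}E_P\psi=
\begin{cases}1,&\sqrt\tau+\sqrt\beta>1,\\ \alpha,&\sqrt\tau+\sqrt\beta<1.\end{cases}
$$

For example, at $\beta=0.4$ robustness raises the critical $\tau$ from $0.1$ to about $0.135$. As $\beta\uparrow1/2$, the critical value under independence tends to zero, while the robust one tends to about $0.086$. The corollary also covers dense signals, $\beta\ge1/2$.

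<u>Remark</u>: Robustness here means control of the worst-case size as $n$ grows. It is the uniform property that Fang et al. discuss in the remark after their Theorem 2, where the size may be inflated to $c\alpha$. By Corollary 1, a test with that property has average power at most $c\alpha+o(1)$ below the boundary. We place no limit on tests that are only required to be valid as $\alpha\to0$ with $n$ fixed.

The construction can be outlined as follows. Write each observation as a latent value plus independent noise, sort by the latent values, and cut the list into blocks. This creates correlation within blocks without changing the order statistics. The errors in the bivariate laws are then cancelled exactly, on an event of vanishing probability.

Two difficulties arise. Extreme latent values are too rare to fill a block but too influential to discard, so we absorb them into more common values in stages. The signals must also be shared among several correlation levels. We assign each signal according to the time at which its Brownian path first falls below a straight line, and this is where the condition $\sqrt\tau+\sqrt\beta<1$ is needed.

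### 3.2 Detection under normality of higher order

Define

$$
h(x)=e^{x^2/4}1(|x|\le L),\qquad T=\sum_{i=1}^n\Big\{h(X_i)-\int h\phi\Big\},\qquad V=\sum_{i=1}^n(X_i^2-1).
$$

Let $\psi^\circ$ reject when $\max_i|X_i|>L$ or $T>L|V|$. This test is a symmetric function of the $p$-values. It uses $|V|$ as a measure of the amount of correlation.

**Theorem 2.**

1. *If $0<\beta<1/2$ and $\tau^*(\beta)<\tau<1$, the power of $\psi^\circ$ tends to one, uniformly under (S).*
2. *$\limsup_n\operatorname{size}_4(\psi^\circ)\le14/15$.*
3. *For every $\alpha\in(0,1)$ there is a finite $m=m(\alpha)$ with $\limsup_n\operatorname{size}_m(\psi^\circ)\le\alpha$.*

Consider the gap between the two boundaries, where $1/4<\beta<1/2$ and $1/2-\beta<\tau<(1-\sqrt\beta)^2$. Parts 1 and 2 show that Theorem 1 becomes false everywhere in this gap if $\mathcal N_2$ is replaced by $\mathcal N_4$. Part 3 shows that normality of a sufficiently high, fixed order restores the entire boundary $\tau^*$ at any prescribed asymptotic level.

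## 4. Discussion

This paper makes two contributions. First, it determines the detection boundary for tests that keep a fixed level under all pairwise normal nulls. The region in Theorem 3 of Fang et al., previously known to be optimal for $\beta\le1/4$, is optimal in this sense for all $\beta$. Second, it identifies the source of the loss. Pairwise and joint normality give the same first-order tail approximation for fixed $n$, yet they lead to different detection boundaries.

Several questions remain. We do not know whether Theorem 1 holds for $\mathcal N_3$, or how small $m(\alpha)$ can be. Our constant $r$ approaches one as $(\beta,\tau)$ approaches the boundary, so a fixed upper limit on the correlations might permit more power. The results are asymptotic, and they do not cover the boundary itself.

## Appendix A. Technical arguments

We begin with notation. For laws $P,P'$ on $\mathbb R^N$, write $P\succeq_\delta P'$ if there is a law $R$ such that $(1-\delta)P'+\delta R$ has the same bivariate marginals as $P$. For sequences of laws, write $P\succeq P'$ if this holds with $\delta\to0$. Substituting one mixture into another shows that $\succeq$ is transitive. If $P$ is Gaussian and $P\succeq P'$, then $P'$ is within $o(1)$ in total variation of a law with exactly the bivariate marginals of $P$.

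Divide $N=KD\le n$ coordinates into $K$ blocks of size $D$, where $K,D\ge2$. Let $\nu$ be the law of a random probability density $F$ on $\mathbb R$, with mean $\bar\nu=EF$. Define the law $\mathcal M(\nu)$ by drawing one density from $\nu$ for each block, independently, and filling the block with independent draws from that density. Its bivariate densities are

$$
E_\nu F^{\otimes2}\ \text{ within a block},\qquad \bar\nu^{\otimes2}\ \text{ between blocks}.\tag{1}
$$

Using a rare event to repair low-order marginals is a familiar idea in the study of pairwise independence; see Janson (1988) and Benjamini, Gurel-Gurevich and Peled (2012). The straight-line barrier in A.3 is a standard device for branching random walks.

### A.1 Three lemmas on bivariate marginals

The first lemma permits a small change in the law of each block.

**Lemma 1.** *Let $P,P'$ be laws on $\mathbb R^D$ and let $0<\delta<1$. If $P'\le(1+\delta/2)P$ and $K\,d_{TV}(P,P')\le\delta/2$, then $P^{\otimes K}\succeq_\delta P'^{\otimes K}$.*

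*Proof.* Assume $P'\ne P$. Write $\Delta=P'-P=a(P_+-P_-)$, where $a=d_{TV}(P,P')$ and $P_\pm$ are mutually singular probability laws. Then $aP_+\le\delta P/2$ and $aP_-\le P$. Put

$$
c=(1-\delta)/\delta,\qquad b=\sqrt{1-\delta}/\delta,\qquad R_1=P-c\Delta .
$$

Expanding the products gives

$$
(1-\delta)P'^{\otimes2}+\delta\big(R_1^{\otimes2}-b^2\Delta^{\otimes2}\big)=P^{\otimes2}.
$$

It therefore suffices to construct $K$ blocks, any two of which have joint law $R_1^{\otimes2}-b^2\Delta^{\otimes2}$.

Let $w=ab\le1/(2K)$. Since $b+c\le2/\delta$, $0\le b-c\le1$ and $P_\pm$ are mutually singular,

$$
R_1-w(P_++P_-)=P-a(b+c)P_+-a(b-c)P_-\ge0 .
$$

Thus $R_1=wP_++wP_-+(1-2w)P_0$ for a probability law $P_0$.

Put $z=2w^2K(K-1)$, so that $z\le Kw\le1/2$. Label the blocks as follows, choosing positions uniformly:

- with probability $z$, one block is labelled $+$ and another $-$;
- with probability $Kw-z$, one block is labelled $+$;
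- with probability $Kw-z$, one block is labelled $-$.

All other blocks are labelled $0$. Given the labels, draw the blocks independently from the corresponding laws $P_+,P_-,P_0$.

Each block has labels $+$ and $-$ with probability $w$ each. For two blocks, the patterns $++$ and $--$ have probability zero, while $+-$ and $-+$ have probability $2w^2$ each. Their joint law is therefore $R_1^{\otimes2}-w^2(P_+-P_-)^{\otimes2}$, as required. ∎

The second lemma replaces groups of densities by their averages.

**Lemma 2.** *Let $0<\delta<1$ and $F\sim\nu$. Let $Y$ be a random label, and let $\nu'$ be the law of $\bar F=E(F\mid Y)$. Suppose that, given each value of $Y$, one of the following holds:*

*(a) $F\ge(1-\sqrt\delta)\bar F$ pointwise, almost surely;*

*(b) $F$ equals $H$ or $G$ with probabilities $1-w$ and $w$, where $wG\le\delta H$ pointwise.*

*Then $\mathcal M(\nu)\succeq_\delta\mathcal M(\nu')$.*

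*Proof.* Given $Y$, we construct a random density $F''$ with mean $\bar F$ and with $1/\delta$ times the covariance kernel of $F$.

In case (a), take $F''=\bar F+(F-\bar F)/\sqrt\delta$, which is nonnegative.

In case (b), take $F''=H+t(G-H)$, where $t\in\{1,\,w-w/\delta\}$ has mean $w$. The variance of $t$ is $w(1-w)/\delta$. For the negative value of $t$, we have $F''\ge H-(w/\delta)G\ge0$.

In both cases $F''$ integrates to one. The random densities $F$, $\bar F$ and $F''$ have a common mean, and

$$
EF^{\otimes2}=(1-\delta)E\bar F^{\otimes2}+\delta EF''^{\otimes2}.
$$

The result follows from (1). ∎

The third lemma passes from blocks to a rearranged independent sample.

**Lemma 3.** *Let $\nu$ give weights $q_1,\dots,q_A$ to densities $F_1,\dots,F_A$, where $A\le n$. Suppose that, for constants $c>0$ and $C\ge1$ and all $u,v$,*

$$
Kq_u\ge n^c,\qquad F_v\le n^CF_u,\qquad F_v\le CF_u\ \text{ when }|u-v|=1 .
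$$

*Then $\mathcal M(\nu)\succeq P^*$ for a law $P^*$ whose order statistics are exactly those of $N$ independent draws from $\bar\nu$.*

*Proof.* Draw $N$ independent labels from $(q_u)$, sort them, and cut the list into $K$ blocks. Permute the blocks uniformly, and permute uniformly within each block. At each position with label $u$, draw independently from $F_u$. The resulting law $P^*$ has the stated order statistics.

Let $a_{uv}$ be the probability that two specified positions in one block have labels $u$ and $v$. This matrix is symmetric with row sums $q_u$. Put $W_0=\sum_uq_uF_u^{\otimes2}$. The within-block pair density of $P^*$ is

$$
W^*=\sum_{u,v}a_{uv}F_u\otimes F_v=W_0-\tfrac12\sum_{u\ne v}a_{uv}(F_u-F_v)^{\otimes2}.
$$

Let $B^*$ be its between-block pair density. A uniformly chosen pair of distinct positions has density $\bar\nu^{\otimes2}$, so

$$
\theta W^*+(1-\theta)B^*=\bar\nu^{\otimes2},\qquad \theta=\frac{D-1}{N-1}\le\frac1K.\tag{2}
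$$

Two adjacent labels share at most one block, so $a_{uv}\le1/K$ when $|u-v|=1$. Nonadjacent labels can share a block only if some label occurs fewer than $D$ times. Since $Nq_u\ge Dn^c$, Chernoff's inequality bounds the probability of this event by $ne^{-n^c/8}$ for large $n$. Put $\ell_{uv}=C$ for adjacent labels and $\ell_{uv}=n^C$ otherwise. Then there is a sequence $\delta\to0$ such that

$$
\sum_{v\ne u}a_{uv}\ell_{uv}^2\le\delta q_u\qquad\text{for all }u.\tag{3}
$$

We now make two modifications of $\nu$. In each, mass is moved once for every ordered pair $u\ne v$.

- To form $\nu'$, move mass $2a_{uv}$ from $F_u$ to $(F_u+F_v)/2$.
- To form $\nu''$, move mass $\frac{1-\delta}{2\delta}a_{uv}\ell_{uv}^2$ from $F_u$, in equal halves, to the two densities $F_u\pm(F_v-F_u)/\ell_{uv}$.

The new densities are nonnegative. By (3), enough mass is available when $n$ is large. Both modifications keep the mean $\bar\nu$, and

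$$
E_{\nu'}F^{\otimes2}=W^*,\qquad E_{\nu''}F^{\otimes2}=W_0+\tfrac{1-\delta}{\delta}(W_0-W^*).
$$

By (1), $\mathcal M(\nu)\succeq_\delta\mathcal M(\nu')$.

Finally, let $R$ draw a single density from $\nu'$ and fill all $N$ positions independently from it. Every pair under $R$ has density $W^*$. By (2), the mixture $(1-\theta)P^*+\theta R$ has the bivariate marginals of $\mathcal M(\nu')$. Hence $\mathcal M(\nu')\succeq_\theta P^*$, and $\theta\to0$. ∎

### A.2 Construction for a single correlation level

**Lemma 4.** *Fix $0<\rho<k<1$. Let $K=\lceil n^k\rceil$, $D\ge2$ and $N=KD\le n$. Let $\pi$ and $G_v$ be the densities of $N(0,\rho)$ and $N(v,1-\rho)$. Let $\lambda=\lambda_n$ be a nonnegative function, with integral $|\lambda|$, such that*

$$
\sup_v\lambda(v)/\pi(v)\to0,\qquad K|\lambda|\to0 .
$$

*Put $f=(1-|\lambda|)\phi+\int G_v\lambda(v)\,dv$. There is a pairwise normal law on $\mathbb R^N$ with standard normal marginals, correlation $\rho$ within blocks and zero between blocks, whose order statistics are within $o(1)$ in total variation of those of $f^{\otimes N}$.*

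*Proof.* Let $\nu_G$ be the law of $G_v$ for $v\sim\pi$. Then $\mathcal M(\nu_G)$ is the Gaussian law with the stated correlations. We will pass from it to a law that satisfies Lemma 3.

Since $k>\rho$, we can fix $0<\varepsilon<(1-\rho)/2$ with

$$
(1-\rho-2\varepsilon)^2>(1-\rho)(1-k),\qquad(\rho+\varepsilon)^2<\rho k.\tag{4}
$$

Say that $\nu$ has *type $(a,y)$* if it gives weights $q_v$ to densities $F_v$, indexed by the grid $v\in L^{-2}\mathbb Z\cap[-aL,aL]$, such that

$$
q_v\asymp L^{-2}\pi(v),\qquad F_v(x)\asymp G_v(x)1(|x|\le yL).
$$

The implied constants do not depend on $n$, $v$ or $x$. There are $O(L^3)$ grid points.

*Step 1: adding the signal and discretizing.* Take $a=3/(1-\rho)$ and $y=a+2$. Attach to each grid point the cell of length $L^{-2}$ centered there. Replace $\pi$ by $(1-|\lambda|)\pi+\lambda$, which equals $(1+o(1))\pi$ uniformly, and condition it on the union of the cells. Condition each remaining $G_v$ on $[-yL,yL]$.

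Each conditioning removes probability $O(n^{-3})$. The new law of one block is thus at most $1+o(1)$ times the old law. Their distance is at most $|\lambda|+O(n^{-2})=o(1/K)$. Lemma 1 applies with some $\delta\to0$.

Within a cell, the conditioned densities agree up to a factor $1+O(1/L)$. Lemma 2(a) lets us average over each cell. We obtain $\mathcal M(\nu_G)\succeq\mathcal M(\nu_0)$, where $\nu_0$ has type $(a,y)$. Its mean $f_0$ satisfies

$$
f_0\le(1+o(1))\phi,\qquad d_{TV}(f_0,f)=O(n^{-3}).\tag{5}
$$

*Step 2: absorbing extreme latent values.* Suppose that $\nu$ has type $(a,y)$ and that $a'=\rho y+\varepsilon\le a$. We show that $\mathcal M(\nu)\succeq\mathcal M(\nu')$ for some $\nu'$ of type $(a',y)$ with the same mean.

Let $v_*$ be the smallest grid point that is at least $\rho yL$. We use the identity

$$
\pi(v)G_v(x)=C_\rho\,\phi(x)\exp\Big\{-\frac{(v-\rho x)^2}{2\rho(1-\rho)}\Big\},
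$$

where $C_\rho$ is a constant. For $v>a'L$ and $|x|\le yL$, we have $v>v_*\ge\rho x$ when $n$ is large. Hence

$$
\frac{q_vF_v(x)}{q_{v_*}F_{v_*}(x)}\le C\exp\Big\{-\frac{(v-v_*)^2}{2\rho(1-\rho)}\Big\}\le n^{-\varepsilon^2}.\tag{6}
$$

Let $A=O(L^3)$ be the number of grid points above $a'L$; nothing is needed if $A=0$. Split the weight of $F_{v_*}$ into $A$ equal shares, and pair one share with each such $v$. The relative weight $w$ of $F_v$ in its pair is at most $Aq_v/q_{v_*}$. By (6),

$$
wF_v\le An^{-\varepsilon^2}F_{v_*},
$$

and integration gives $w\le An^{-\varepsilon^2}=o(1)$.

Lemma 2(b) lets us average within every pair. Each average is uniformly $(1+o(1))F_{v_*}$, so Lemma 2(a) lets us merge these averages into one density. The points above $a'L$ have now disappeared. The weight and density at $v_*$ have changed by factors $1+o(1)$, and the mean is unchanged. The mirror-image argument removes the points below $-a'L$.

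*Step 3: truncating the observations.* Suppose that $\nu$ has type $(a,y)$, that $\bar\nu\le2\phi$, and that

$$
y'=\max(1,\ a+1-\rho-2\varepsilon)\le y .
$$

Put $I=[-y'L,y'L]$. We show that $\mathcal M(\nu)\succeq\mathcal M(\nu')$ for some $\nu'$ of type $(a,y')$ whose mean is $\bar\nu$ conditioned on $I$.

Let $b_v=\int_{I^c}F_v$ and $\bar b=\sum_vq_vb_v$. Since $D\le n^{1-k}$, condition (4) gives

$$
D\max_vb_v\le Cn^{1-k-(1-\rho-2\varepsilon)^2/(1-\rho)}\to0 .
$$

Also, $\bar b\le4\bar\Phi(L)=o(1/n)$. Define

$$
F_v'=\frac{F_v1_I}{1-b_v},\qquad q_v'=\frac{q_v(1-b_v)}{1-\bar b}.
$$

These have the required type and mean. Uniformly in $v$,

$$
q_v'F_v'^{\otimes D}\le\frac{(1-b_v)^{1-D}}{1-\bar b}\,q_vF_v^{\otimes D}=(1+o(1))\,q_vF_v^{\otimes D}.
$$

Truncating the densities changes the block law by at most $D\bar b$ in total variation. Changing the weights adds at most $\bar b$. Since $K(D+1)\bar b\to0$, Lemma 1 applies.

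*Step 4: iteration.* Start from $\nu_0$ and alternate Steps 2 and 3. The initial values satisfy $\rho y+\varepsilon\le a$. One round replaces $(a,y)$ by

$$
\big(\rho y+\varepsilon,\ \ \max\{1,\ 1+\rho(y-1)-\varepsilon\}\big).
$$

The value of $y$ never increases, so the inequalities required in both steps continue to hold. The mean is always $f_0$ conditioned on an interval containing $[-L,L]$. By (5), it is at most $2\phi$ for large $n$.

After a number of rounds that does not depend on $n$, we reach $y=1$. One more application of Step 2 gives $\mathcal M(\nu_G)\succeq\mathcal M(\nu^*)$, with $\nu^*$ of type $(\rho+\varepsilon,1)$. Its mean $f^*$ is $f_0$ conditioned on $[-L,L]$. By (5), $d_{TV}(f^*,f)=o(1/n)$.

*Step 5: sorting.* By (4), the weights of $\nu^*$ satisfy

$$
Kq_v\ge c'L^{-2}n^{k-(\rho+\varepsilon)^2/\rho}\ge n^c
$$

for some $c,c'>0$ and all large $n$. On $[-L,L]$, adjacent densities have bounded ratio, and any two have ratio at most $n^C$. Lemma 3 gives $\mathcal M(\nu_G)\succeq P^*$, where $P^*$ has the order statistics of $f^{*\otimes N}$. Finally, $d_{TV}(f^{*\otimes N},f^{\otimes N})\le N\,d_{TV}(f^*,f)\to0$. ∎

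### A.3 Proof of Theorem 1 and its corollaries

**Proof of Theorem 1.** It suffices to consider large $n$. Put

$$
\sigma=\sqrt\tau,\qquad\zeta=(1-\sigma)^2-\beta>0,\qquad\Lambda=e^{\mu_0L-\mu_0^2/2}=n^{1-(1-\sigma)^2}.
$$

Then $s\Lambda/n\le n^{-\zeta}$. Fix an integer $M>2/\zeta$ and let $\rho_j=j/M$.

*Dividing the signals among correlation levels.* Let $B$ be a Brownian motion started at $\mu_0$, so that $B(1)$ has the law of a signal. Let $J$ be the first $j\in\{1,\dots,M-1\}$ with $B(\rho_j)\le\rho_jL$. Set $J=M$ if there is no such $j$.

For $0\le t\le1$, Chernoff's bound with parameter $L-\mu_0$ gives

$$
P\{B(t)>tL\}\le n^{2\sigma(1-\sigma)-t(1-\sigma^2)}\le\Lambda n^{-t}.
$$

Consequently,

$$
sP(J\ge j)\le n^{1-\zeta-\rho_{j-1}},\qquad1\le j\le M.\tag{7}
$$

In particular, $sP(J=M)\le n^{1/M-\zeta}\to0$.

For $1\le j<M$, define

$$
k_j=\rho_j+\frac1{2M},\qquad K_j=\lceil n^{k_j}\rceil,\qquad D_j=\Big\lfloor\frac n{MK_j}\Big\rfloor,\qquad N_j=K_jD_j\sim\frac nM .
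$$

Let $\lambda_j$ be the density of the measure $(s/N_j)\,P\{J=j,\ B(\rho_j)\in\cdot\}$. It vanishes above $\rho_jL$.

Let $\pi_j$ be the $N(0,\rho_j)$ density. For $v\le\rho_jL$, the ratio of the $N(\mu_0,\rho_j)$ density to $\pi_j$ is $\exp\{(\mu_0v-\mu_0^2/2)/\rho_j\}\le\Lambda$. Together with (7), this gives

$$
\sup_v\frac{\lambda_j(v)}{\pi_j(v)}=O(n^{-\zeta}),\qquad K_j|\lambda_j|=O(n^{3/(2M)-\zeta})=o(1).
$$

Lemma 4 therefore applies to each $j$. By the Markov property, its target density is

$$
f_j=(1-|\lambda_j|)\phi+|\lambda_j|g_j,
$$

where $g_j$ is the density of $B(1)$ given $J=j$.

Let $Q_n$ be the product of these $M-1$ pairwise normal laws and of $n-\sum_jN_j$ standard normal laws. Then $Q_n\in\mathcal N_2$. Its correlation matrix consists of equicorrelated blocks, so part 1 holds with $r=1-1/M$.

*Reassembling the signals.* Let $O_t$ be the law of the order statistics of $t$ draws from $N(\mu_0,1)$ and $n-t$ draws from $N(0,1)$, all independent. Our target is $O_s$.

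Up to $o(1)$ in total variation, the order statistics under $Q_n$ are those of independent samples of sizes $N_j$ from $f_j$, completed by standard normal draws. In that experiment, the numbers of draws from the components $g_j$ are independent $\operatorname{Bin}(N_j,|\lambda_j|)$ variables.

We have $d_{TV}\{\operatorname{Bin}(N,p),\operatorname{Poi}(Np)\}\le p$ (Barbour and Hall, 1984). At a cost $o(1)$, we may therefore replace these counts by independent Poisson variables with means $sP(J=j)$. We may also include the type $j=M$, whose mean count tends to zero. By Poisson superposition, the signals now form a $\operatorname{Poi}(s)$ number of independent $N(\mu_0,1)$ draws. The remaining observations are independent standard normals.

With probability tending to one, the Poisson count is within $\sqrt s\log n$ of $s$. It remains to show that $d_{TV}(O_t,O_s)\to0$ uniformly over that range of $t$.

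*Fixing the number of signals.* Put $e=|t-s|\le\sqrt s\log n$ and $n'=n-\min(t,s)\ge n/2$. Adjoining independent signals and sorting cannot increase total variation. It thus suffices to compare $n'$ null draws with $n'$ draws containing $e$ signals at uniformly random positions.

Replace the signal density by its conditional version $g$ on $(-\infty,L]$. This costs at most $e\bar\Phi(L-\mu_0)\le e\,n^{-(1-\sigma)^2}\to0$. Moreover,

$$
w:=\int g^2/\phi\le\sup(g/\phi)\le2\Lambda .
$$

The likelihood ratio has null second moment $Ew^H$, where $H$ is the overlap of two independent uniform $e$-subsets of the $n'$ positions. The expectation of a convex function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence

$$
Ew^H\le(1+2\Lambda e/n')^{e}\le\exp(4n^{-\zeta}\log^2n)\to1 .
$$

The total variation distance tends to zero uniformly, which proves part 2. ∎

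**Proof of Corollaries 1 and 2.** Permute the coordinates of $Q_n$ uniformly at random. The resulting law $\bar Q_n$ is a mixture of members of $\mathcal N_2$, so $E_{\bar Q_n}\psi\le\operatorname{size}_2(\psi)$. Both $\bar Q_n$ and the average of the $P_S$ are obtained by randomly permuting their order statistics. Their distance is therefore $o(1)$, which proves Corollary 1. Corollary 2 follows from Corollary 1, Proposition 1 and the constant test $\psi=\alpha$. ∎

### A.4 Proof of Theorem 2

Two ideas below come from earlier work. The role of $\sum\rho_{ij}^2$ in the variability of a z-score histogram was emphasized by Efron (2007). Transferring anti-concentration by matching moments is a standard device for bounded independence; see Diakonikolas, Kane and Nelson (2010).

*Part 1.* If $\sqrt\tau+\sqrt\beta>1$, the proof of Proposition 1 shows that $\max_i|X_i|>L$ with probability tending to one. Otherwise, $\tau<1/4$ and $\beta+\tau>1/2$. For a signal coordinate, completing the square gives

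$$
Eh(X_i)=\sqrt2\,n^\tau P\{|N(2\mu_0,2)|\le L\}\sim\sqrt2\,n^\tau .
$$

Thus $ET\sim\sqrt2\,n^{\beta+\tau}$. Since $\int h^2\phi\le L$ and $h\le\sqrt n$, bandedness gives

$$
\operatorname{Var}T=O(nL+n^{1/2+\beta+\tau})=o\{(ET)^2\}.
$$

Also, $EV=s\mu_0^2=o(\sqrt n)$ and $\operatorname{Var}V=O(n)$. Therefore $T>L|V|$ with probability tending to one.

*A bound on the size.* Let $Q\in\mathcal N_m$ with $m\ge2$, and let $\Sigma$ be its correlation matrix. Put $\omega^2=\operatorname{Var}V=2\sum_{i,j}\rho_{ij}^2$. The function $h$ is even, so its Hermite expansion gives

$$
\operatorname{Cov}\{h(X_i),h(X_j)\}\le\rho_{ij}^2\int h^2\phi .
$$

Hence $\operatorname{Var}T\le L\omega^2/2$. For each fixed $\eta>0$, the union bound and Chebyshev's inequality give

$$
E_Q\psi^\circ\le2n\bar\Phi(L)+\frac1{2L\eta^2}+Q(|V|\le\eta\omega).\tag{8}
$$

The first two terms tend to zero.

Each term in the expansion of $V^j$ involves at most $j$ coordinates. The first $m$ moments of $V/\omega$ therefore equal those under $N(0,\Sigma)$. They are the moments of

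$$
Y=\sum_i\xi_i(Z_i^2-1),\qquad\xi_1\ge\xi_2\ge\dots\ge0,\qquad2\sum_i\xi_i^2=1,
$$

where the $Z_i$ are independent standard normals.

*Part 2.* We have $EY^4=3+48\sum_i\xi_i^4\le15$. For $m=4$ and $\eta<1$, the Paley–Zygmund inequality gives

$$
Q(|V|>\eta\omega)\ge(1-\eta^2)^2/15 .
$$

In (8), let $n\to\infty$ and then $\eta\downarrow0$.

*Part 3.* By (8), it suffices to show that

$$
\sup_{n\ge m}\ \sup_{Q\in\mathcal N_m}Q(|V|\le\omega/m)\to0\qquad\text{as }m\to\infty .
$$

Suppose that these probabilities stay bounded away from zero along some sequence with $m\to\infty$. The corresponding variables $Y$ have uniformly bounded moment generating functions near zero. Along a subsequence, they converge in distribution and in all moments to a law that is determined by its moments.

Pass to a further subsequence on which $\xi_1$ converges. If its limit is zero, the limiting law is standard normal. Otherwise, the limiting law has a shifted and scaled $\chi^2_1$ law as a convolution factor. In either case it has no atom.

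By the method of moments, $V/\omega$ converges to the same law. Hence $Q(|V|\le\omega/m)\to0$ along the subsequence, which is a contradiction. ∎
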